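# One Round Is All You Get: Depth Cannot Replace an Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

What a Graph Neural Network (GNN) can express on graphs of all sizes depends on how it aggregates messages. Rosenbluth, Tönshoff and Grohe showed that, with ReLU activations, Sum subsumes neither Mean nor Max. A general criterion for when one set of aggregations subsumes another has been missing. The obstacle is depth: a vertex may question its neighbors over many layers.

We prove that this dialogue is of no use. Consider any aggregations and activations whose values and Lipschitz constants grow polynomially, and let the graph size be part of the input. Every function of the neighbors' features that a GNN of any depth expresses is then expressed with a single round of the same aggregations. This yields an exact criterion for subsumption. We also determine all aggregations that ReLU Sum-GNNs express on natural-number features; the only homogeneous ones are the multiples of Sum. Finally, we determine exactly when an order statistic can be obtained from others. For example, Sum, Mean, Max, Min and standard deviation together cannot approximate the second largest neighbor.

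## 1 Introduction

A message passing GNN updates the state of every vertex in a fixed number of layers. In each layer, a vertex aggregates the states of its neighbors and combines the result with its own state. The combination functions are learned, while the aggregations are usually chosen in advance. One would like to know which choices restrict the model and which can be made up for by training a deeper network.

For distinguishing graphs of bounded size, Sum is as good as any aggregation [Xu et al., 2019]. Rosenbluth, Tönshoff and Grohe [2023] showed that this changes under *uniform* expressivity, where one network must approximate a function on all graphs. What is known about aggregations in that setting has two limitations.

1. Separations are proved case by case, for specific aggregations and often for specific activations. Even for ReLU Sum-GNNs, the expressible aggregations have not, to our knowledge, been determined.
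2. The general bounds concern a single round, the number of vertices a network can distinguish, or its behavior on featureless stars. They do not tell whether a deep network can simulate a given aggregation.

Depth matters because messages cross each edge in both directions. Suppose the center of a star wants the second largest feature among its leaves, using Sum and Max. It computes the maximum and announces it. It then counts the leaves that hold this value and takes the maximum of the others. No single round of Sum and Max achieves this. In a general graph the neighbors also hear from other vertices, but a more careful protocol might overcome the interference. We therefore ask: *which aggregations can a deep GNN build from the ones it is given?*

### 1.1 Our Contribution

All results concern uniform expressivity, with arbitrary real weights.

- **One round is enough.** In Section 3 we prove that, given the graph size, a deep GNN expresses no more functions of the neighbors' features than a one-round GNN with the same aggregations. The aggregations need no algebraic structure. Lower bounds for one round therefore hold at every depth, even with global readouts, and they transfer to Boolean features.
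- **Subsumption is decided in one round.** Under a discreteness condition met by Sum, Mean, Max and all order statistics, one GNN class subsumes another exactly when it simulates each of the other's aggregations in one round.
- **Everything Sum can do.** In Section 4 we characterize the aggregations expressible in the ReLU Sum-GNN model of Rosenbluth et al. They are the limits of ReLU functions of the degree, the sum, and finitely many multiplicities. We give a second characterization for general activations.
- **No rank replaces another.** In Section 5 we show that, at large degrees, order statistics yield only themselves and their mirror images. The subsumption order thus contains a copy of the power set of the positive integers.

The one-round network of Section 3 reads the graph size, and its message function is an interpolated table that need not be a ReLU network. This costs nothing when proving lower bounds, and Theorem 4.1 needs neither allowance. Throughout, messages depend only on their sender. Proofs are in the appendix.

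### 1.2 Related Work

The closest work is [Rosenbluth et al., 2023], whose analysis of ReLU networks by polynomials we borrow for one step of Theorem 4.1. Grohe and Rosenbluth [2024] compare sender-only and targeted messages. Logical accounts of expressivity include [Barceló et al., 2020; Grohe, 2023; Schönherr and Lutz, 2025], and are surveyed in [Kuusisto and Lutz, 2026]. Sälzer et al. [2026] use repeated aggregation to evaluate polynomial constraints. Single-round representations and their limits are studied in [Zaheer et al., 2017; Corso et al., 2020; Wagstaff et al., 2022].

Bounds on the information in a state underlie [Loukas, 2020; Aamand et al., 2022]. Rosenbluth [2026] proves that a broad class of GNNs distinguishes only polynomially many kinds of vertices. Our argument starts from the same observation, applied to rounded states. Hiding one neighbor among many is in the spirit of round elimination [Miltersen et al., 1998]. We also use the union bound of Occam's razor [Blumer et al., 1987], the minimax method [Yao, 1977], and a round-by-round version of the sampling argument of Newman [1991].

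## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, $[a..b]=\{a,\dots,b\}$ and $[b]=[1..b]$. Multisets are finite and written with braces, and $X+Y$ is their union. Vectors carry the maximum norm unless stated otherwise.

### 2.1 Graphs

Graphs are finite, nonempty, simple and undirected, with vertex features in $\mathbb N^d$. The *size* $\|G\|$ is the maximum of $2$, the number of vertices, and all feature entries.

A *neighborhood function* $g$ assigns to each vertex a real number $g(x,X)$, where $x$ is its feature and $X$ is the multiset of its neighbors' features. We write $g(X)$ when $x$ is ignored. Let $I_N$ be the set of pairs $(x,X)$ with entries at most $N$ and $|X|<N$. These are exactly the pairs that occur in graphs of size $N$, since a star can be padded with isolated vertices.

For $g$ on multisets over $\mathbb N$, the transformation $g\circ\mathrm{sum}$ is defined on graphs with features in $\{0,1\}$. Its value at $v$ is $g(\{\mathrm{sum}(w):w\text{ adjacent to }v\})$, where $\mathrm{sum}(w)$ counts the neighbors of $w$ with feature $1$.

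### 2.2 Moderate Functions

A map $F:\mathbb R^p\to\mathbb R^q$ is *moderate* if there is $c$ such that, for all $R\ge2$, it is bounded by $R^c$ and $R^c$-Lipschitz on $[-R,R]^p$. Examples are products and all feedforward networks (FNNs) with Lipschitz or polynomial activations. Compositions of moderate maps are moderate.

An *aggregation* $\mathfrak a$ maps multisets over some $\mathbb R^p$ to $\mathbb R$. It is *moderate* if there is $c$ such that, for all $R\ge2$ and $k\le R$, the map $(y_1,\dots,y_k)\mapsto\mathfrak a(\{y_1,\dots,y_k\})$ is bounded by $R^c$ and $R^c$-Lipschitz on $[-R,R]^{pk}$. Examples are Sum, Mean, Max, standard deviation, the median and softmax-weighted means, each set to $0$ on the empty multiset. The letters $\mathcal A,\mathcal B$ denote sets of moderate aggregations.

### 2.3 Graph Neural Networks

An *$\mathcal A$-pool* $P$ is a finite list of aggregations from $\mathcal A$, each applied to specified coordinates. A layer of an *$\mathcal A$-GNN* consists of an $\mathcal A$-pool $P$ and a moderate map $F$. It replaces the state $y$ of a vertex by $F(y,P(Y))$, where $Y$ is the multiset of neighboring states. The initial state is the feature, and the final state is a real number. We use three variants.

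- In a *ReLU* GNN, every $F$ is a ReLU FNN with linear output nodes.
- In a *sized* GNN, the initial state also contains $\|G\|$.
- In a GNN *with readouts*, every $F$ also receives the coordinatewise sum and maximum of all states in the graph.

A sized *one-round* GNN outputs

$$\rho\big(n,\,x,\,P(\{\varphi(n,y):y\in X\})\big),\qquad n=\|G\|,$$

with $\varphi,\rho$ moderate. An unsized one omits $n$. These are two-layer GNNs whose first layer ignores the neighbors.

### 2.4 Expressivity

The *error* of a GNN $\mathcal N$ on a transformation $f$ is $\sup_{G,v}|\mathcal N(G,v)-f(G,v)|$, taken over graphs of all sizes. A class *expresses* $f$ if it has members of arbitrarily small error on $f$. It *subsumes* another class if it expresses everything the other does.

## 3 One Round Is Enough

### 3.1 Removing Depth

**Theorem 3.1.** *Let $g$ be a neighborhood function. If a sized $\mathcal A$-GNN of any depth has error at most $\varepsilon$ on $g$, then for every $\eta>0$ a sized one-round $\mathcal A$-GNN has error at most $\varepsilon+\eta$ on $g$.*

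The one-round network uses *scripts*. A script tells a vertex, given only its feature, which state to announce at each layer. Neighbors that follow a script can send all their announcements at once, and the receiver can then run the deep network by itself. We need its result to be one that the deep network produces on an actual graph. The proof has three steps.

1. A vertex with many neighbors can give the same answers to many questioners. Hence any sufficiently short list of questioning strategies is served by one script.
2. By the minimax theorem, some random script serves each strategy with high probability.
3. There are exponentially many neighborhoods, but only polynomially many histories of rounded states. Sampling one layer at a time therefore gives a *constant* number of scripts, most of which serve any given neighborhood. The receiver takes the median of the results.

The argument extends to Boolean features and to global communication.

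**Theorem 3.2.** *Let $\eta>0$.*

1. *If a sized $\mathcal A$-GNN has error at most $\varepsilon$ on $g\circ\mathrm{sum}$, then a sized one-round $\mathcal A$-GNN has error at most $\varepsilon+\eta$ on $g$.*
2. *Let $f$ be a transformation, on Boolean or natural-number features, whose values do not change when components are added to the graph. If an $\mathcal A$-GNN with readouts has error at most $\varepsilon$ on $f$, then a sized $\mathcal A$-GNN without readouts has error at most $\varepsilon+\eta$ on $f$.*

### 3.2 A Criterion for Subsumption

Let $\Gamma_n=\frac1n\mathbb Z\cap[-n,n]$. An *$n$-input* is a multiset of at most $n$ vectors with entries in $\Gamma_n$. An aggregation is *discrete* if, for some $c$ and all $n\ge2$, its distinct values on $n$-inputs are at least $n^{-c}$ apart. Sum, Mean, variance and all order statistics are discrete.

An aggregation $\mathfrak b$ *reduces to* $\mathcal A$ if there are an $\mathcal A$-pool $P$ and moderate $\varphi,\rho$ such that, for all $n\ge2$ and all $n$-inputs $Y$,

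$$\big|\rho\big(n,P(\{\varphi(n,y):y\in Y\})\big)-\mathfrak b(Y)\big|\le 1/n .$$

This condition mentions neither graphs nor layers.

**Theorem 3.3.** *Let all aggregations in $\mathcal A$ be discrete. Sized $\mathcal A$-GNNs subsume sized $\mathcal B$-GNNs, for every feature dimension, if and only if every $\mathfrak b\in\mathcal B$ reduces to $\mathcal A$.*

## 4 What Sum Can Do

In this section $g$ is an arbitrary real function on multisets over $\mathbb N$.

### 4.1 ReLU Activation

For $T\ge1$, define the *$T$-profile* $h(X)=(h_0,\dots,h_T,h_\infty)$ as follows:

- for $i<T$, $h_i$ is the multiplicity of $i$ in $X$;
- $h_T$ is the number of elements that are at least $T$;
- $h_\infty=\sum_{x\in X}\mathrm{ReLU}(x-T)$.

Up to a linear change of coordinates, the profile consists of the first $T$ multiplicities, the degree and the sum.

**Theorem 4.1.** *ReLU Sum-GNNs express $g$ if and only if, for every $\varepsilon>0$, there are $T$ and a ReLU FNN $\rho$ with $|\rho(h(X))-g(X)|\le\varepsilon$ for all $X$. More precisely, a ReLU Sum-GNN with error $\varepsilon$ yields such a $\rho$ with error at most $3\varepsilon$.*

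Call $g$ *homogeneous* if multiplying every element by a positive integer $c$ multiplies $g$ by $c$. Mean, Max, the median, trimmed means, standard deviation and the $p$-norms are homogeneous.

**Corollary 4.2.** *If $g$ is homogeneous and some ReLU Sum-GNN has finite error on $g$, then $g$ is a constant multiple of Sum.*

### 4.2 General Activations

Moderate combination functions can divide by the degree, so with them Sum computes Mean. Whatever else they permit can be done with one round and two real numbers, without the graph size.

**Theorem 4.3.** *Sized Sum-GNNs express $g$ if and only if, for every $\varepsilon>0$, there are $\psi:\mathbb N\to[0,1]$ and a moderate $\rho:\mathbb R^2\to\mathbb R$ such that for all $X$,*

$$\Big|\rho\Big(\sum_{x\in X}(x+1),\ \sum_{x\in X}\psi(x)\Big)-g(X)\Big|\le\varepsilon .$$

## 5 No Rank Replaces Another

A *rank function* assigns to every $k\ge1$ a number $r(k)\in[k]$. The order statistic $\mathrm{ord}_r(X)$ is the $r(|X|)$-th smallest element of $X$, counted with multiplicity. Negating all elements exchanges the ranks $r(k)$ and $k+1-r(k)$, as it exchanges Max and Min. At large degrees, this is the only way to obtain a new rank.

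Let $\mathcal S$ be the set of moderate aggregations on $\mathbb R$ that are determined by finitely many power sums $\sum_x x^e$, $e\in\mathbb N$. It contains Sum, Mean, standard deviation and the higher moments. For a set $\mathcal R$ of rank functions, let $\mathcal A_{\mathcal R}=\mathcal S\cup\{\mathrm{ord}_q:q\in\mathcal R\}$.

**Theorem 5.1.** *For a rank function $r$, the following are equivalent.*

1. *There are $q_1,\dots,q_p\in\mathcal R$ such that $r(k)\in\{q_i(k),\,k+1-q_i(k):i\in[p]\}$ for all but finitely many $k$.*
2. *An unsized one-round $\mathcal A_{\mathcal R}$-GNN computes $\mathrm{ord}_r$ exactly on features in $\mathbb N$.*
3. *Some $\mathcal A_{\mathcal R}$-GNN, possibly sized or with readouts, has finite error on $\mathrm{ord}_r$.*
4. *Some such GNN has finite error on $\mathrm{ord}_r\circ\mathrm{sum}$.*

Let $\mathrm{top}_j$ be the $j$-th largest element, that is, the order statistic with $r(k)=\max(1,k+1-j)$.

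**Corollary 5.2.** *The following hold already on Boolean features, both for ReLU and for moderate combination functions.*

1. *GNNs with Sum, Mean, Max, Min and standard deviation subsume neither $\{\mathrm{Sum},\mathrm{top}_2\}$-GNNs nor $\{\mathrm{Sum},\mathrm{median}\}$-GNNs.*
2. *For sets $J,J'$ of positive integers, GNNs with Sum and $\{\mathrm{top}_j:j\in J\}$ subsume GNNs with Sum and $\{\mathrm{top}_j:j\in J'\}$ if and only if $J'\subseteq J$.*

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- P. Barceló et al. The logical expressiveness of graph neural networks. ICLR, 2020.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Inf. Process. Lett. 24, 1987.
- G. Corso et al. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.
- P. Erdős, G. Szekeres. A combinatorial problem in geometry. Compositio Math. 2, 1935.
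- M. Grohe. The descriptive complexity of graph neural networks. LICS, 2023.
- M. Grohe, E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS 57, 1998.
- I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett. 39, 1991.
- E. Rosenbluth. Lost in aggregation. arXiv:2603.14846, 2026.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI, 2023. arXiv:2302.11603.
- M. Sälzer, P. Bergsträßer, A. W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393, 2026.
- M. Schönherr, C. Lutz. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145, 2025.
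- E. Wagstaff et al. Universal approximation of functions on sets. JMLR 23, 2022.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- A. C. Yao. Probabilistic computations: toward a unified measure of complexity. FOCS, 1977.
- M. Zaheer et al. Deep sets. NeurIPS, 2017.

## A Proofs

### Proofs for Section 3

**Lemma A.1 (Tables).**

(a) *For each integer $n\ge2$, let $f_n$ map a subset of $\mathbb R^p$ to $\mathbb R^q$, and be bounded by $n^c$ and $n^c$-Lipschitz. Then some moderate $F$ satisfies $F(n,y)=f_n(y)$ wherever $f_n$ is defined. In particular, this applies to any polynomially bounded maps on sets whose distinct points are $n^{-O(1)}$ apart.*

(b) *Let $P$ be a pool, let $\varphi,\rho$ be moderate, and let $\eta>0$. For large enough $c$, rounding $\varphi(n,\cdot)$ to multiples of $n^{-c}$ changes $\rho(n,x,P(\{\varphi(n,y):y\in X\}))$ by at most $\eta/n$, whenever $n\ge2$ bounds $|X|$ and the absolute values of all entries.*

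*Proof.* (a) Extend each coordinate of $f_n$ by $y\mapsto\inf_z(f_n(z)+n^c|y-z|)$ and clip it to $[-n^c,n^c]$. Interpolate linearly between consecutive $n$, and extend constantly below $n=2$.

(b) The output is an $n^{O(1)}$-Lipschitz function of the values of $\varphi$. ∎

**Rounding a GNN.** Fix an $m$-layer GNN and $n\ge2$. Choose an integer $c_0\ge1$ such that, for every $R\ge2$, each layer is bounded by $R^{c_0}$ and $R^{c_0}$-Lipschitz when the degree and the norms of all states are at most $R$. Put

$$R_t=n^{c_0^t},\qquad \theta=1/(nmR_m^m).$$

For $t\ge1$, let $S_t$ be the set of time-$t$ state vectors with entries in $\theta\mathbb Z\cap[-R_t,R_t]$. Then $|S_t|=n^{O(1)}$.

The *rounded* GNN rounds toward zero to a multiple of $\theta$ after each layer. If degrees and initial states are bounded by $n$, its time-$t$ states lie in $S_t$. Its deviation $e_t$ from the original satisfies $e_0=0$ and $e_t\le R_me_{t-1}+\theta$, so $e_m\le1/n$. The same estimate holds for a single vertex whose neighbors announce prescribed states from these sets.

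**Strategies.** The next lemma is purely combinatorial. Let $A=A_0\times\dots\times A_{m-1}$ and $B=B_0\times\dots\times B_{m-1}$ be finite and nonempty, and let some pairs in $A\times B$ be called *sound*. A *strategy* is a map $\tau:A\to B$ such that $\tau(\sigma)_t$ depends only on $\sigma_{<t}$. We say that $\sigma$ *serves* $\tau$ if $(\sigma,\tau(\sigma))$ is sound.

**Lemma A.2 (Few sequences suffice).** *Let $c\ge1$ be an integer, $r=3m^2(cm+1)$ and $N>2^r$. Suppose that $|B_t|\le N^c$ for all $t$, that $M\ge2N\ln|A|$ is a positive integer, and that any $M$ strategies are served by a common $\sigma$. Then there is a list of $r^m$ elements of $A$ such that every strategy is served by at least two thirds of the list.*

*Proof.* Put $\delta=1/(2N)$. For every distribution on strategies, some $\sigma$ fails to serve a random strategy with probability at most $\delta$. Otherwise each $\sigma$ would serve $M$ independent samples with probability less than $(1-\delta)^M\le1/|A|$, and a union bound would contradict the hypothesis. By the minimax theorem for finite zero-sum games, there is a distribution $\pi$ on $A$ that fails on each strategy with probability at most $\delta$.

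Let $V_m(\sigma,\beta)$ be $0$ for sound pairs and $1$ otherwise. For prefixes of positive $\pi$-probability, define

$$V_t(\sigma_{<t},\beta_{<t})=\max_{\beta_t}\ \mathbb E_\pi\big[V_{t+1}(\sigma_{\le t},\beta_{\le t})\mid\sigma_{<t}\big].$$

The maximizing choices form a strategy with failure probability $V_0$, so $V_0\le\delta$.

Fix a prefix $\sigma_{<t}$ and put $\lambda=N^{1/m}$. Call a continuation $\sigma_t$ *bad for* $\beta_{\le t}$ if

$$V_{t+1}(\sigma_{\le t},\beta_{\le t})>\lambda V_t(\sigma_{<t},\beta_{<t}).$$

By Markov's inequality this has conditional probability at most $1/\lambda$. Among $r$ independent continuations, at least $r/(3m)$ are bad for a given $\beta_{\le t}$ with probability at most

$$2^r\lambda^{-r/(3m)}=2^rN^{-cm-1}<N^{-cm}.$$

There are at most $N^{cm}$ sequences $\beta_{\le t}$. So we can fix $r$ continuations such that, for every $\beta_{\le t}$, fewer than $r/(3m)$ are bad.

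Doing this recursively from the empty prefix gives an $r$-ary tree of depth $m$. Its leaves form the list. Fix a strategy. At a node $\sigma_{<t}$, the strategy determines $\beta_{\le t}$ independently of the child taken. Hence a fraction at least $(1-\frac1{3m})^m\ge\frac23$ of the leaves is reached without a bad step. At these leaves $V_m\le\lambda^m\delta=\frac12$, so $V_m=0$. ∎

**Local algorithms and scripts.** A *local algorithm* has finite state sets $S_0=Q,S_1,\dots,S_m$, where $Q$ is the set of features. It has arbitrary update maps $U_t(y,Y)\in S_t$, defined for $y\in S_{t-1}$ and multisets $Y$ of at most $M$ elements of $S_{t-1}$.

A *script* is a sequence $\sigma$ of maps $\sigma_t:Q\to S_t$, $0\le t<m$, with $\sigma_0$ the identity. We write $\sigma(y)=(\sigma_t(y))_t$. For $x\in Q$ and a multiset $X$ over $Q$ with $|X|\le M$, the *scripted run* is

$$\beta_0=x,\qquad \beta_t=U_t\big(\beta_{t-1},\{\sigma_{t-1}(y):y\in X\}\big)\quad(t\in[m]).\tag{1}$$

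The script is *faithful for* $(x,X)$ if there is a tree of depth at most $m$ and maximum degree at most $M$ whose root has feature $x$, neighbor features $X$, and final state $\beta_m$.

**Lemma A.3 (Faithful scripts).** *Let $c,r,N$ be as in Lemma A.2. If $|S_t|\le N^c$ for all $t$ and $M\ge2cmN|Q|\ln N$, then there are $r^m$ scripts such that, for each $(x,X)$, at least two thirds of them are faithful.*

*Proof.* For state sequences $\alpha,\beta$, write $\alpha\lhd_t\beta$, read "$\alpha$ answers $\beta$ up to time $t$", if there is a *witness*. A witness is a finite rooted tree with features in $Q$, in which every vertex has fewer than $M$ children, with the following property. When the root is given one extra neighbor whose states are forced to be $\beta_0,\dots,\beta_{t-1}$, the root passes through $\alpha_0,\dots,\alpha_t$. We use three facts.

(a) The relation $\alpha\lhd_t\beta$ depends only on $\alpha_{\le t}$ and $\beta_{<t}$. It always holds for $t=0$, and it implies the relation at all earlier times.

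(b) If $\alpha\lhd_t\beta$ and $t<m$, then for every $\beta_t$ some $\alpha_{t+1}$ gives $\alpha\lhd_{t+1}\beta$. Indeed, run the witness for one more step.

(c) Let $t\in[m]$ and $k\le M$. Suppose that $\gamma^j\lhd_{t-1}\alpha$ for $j\in[k]$, and that $\alpha_i=U_i(\alpha_{i-1},\{\gamma^j_{i-1}:j\in[k]\})$ for $i\in[t]$. Attach the $k$ witnesses to a new root with feature $\alpha_0$. By induction on time, the witnesses behave as in their forced runs up to time $t-1$, and the root passes through $\alpha_0,\dots,\alpha_t$. Replacing the $j$-th witness by a forced neighbor shows moreover that $\alpha\lhd_t\gamma^j$.

Let $A$ be the set of scripts and $B_t=S_t$. Call $(\sigma,\beta)$ sound if for all $y\in Q$ and $1\le t<m$,

$$\beta\lhd_{t-1}\sigma(y)\ \Longrightarrow\ \sigma(y)\lhd_t\beta .$$

*Any $M$ strategies $\tau^1,\dots,\tau^M$ are served by a common script.* We build $\sigma$ one time step after another, and write $\beta^j=\tau^j(\sigma)$. We also build sequences $\gamma^{y,j}$, for $y\in Q$ and $j\in[M]$, maintaining at time $t$:

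- $\gamma^{y,j}\lhd_t\sigma(y)$;
- if $\beta^j\lhd_t\sigma(y)$, then $\gamma^{y,j}_{\le t}=\beta^j_{\le t}$.

Start with $\gamma^{y,j}_0=\beta^j_0$. At time $t\ge1$, put

$$\sigma_t(y)=U_t\big(\sigma_{t-1}(y),\{\gamma^{y,j}_{t-1}:j\in[M]\}\big).$$

The value $\beta^j_t$ is already determined by $\sigma_{<t}$. If $\beta^j\lhd_t\sigma(y)$, put $\gamma_t^{y,j}=\beta^j_t$; the earlier entries agree by (a). Otherwise extend $\gamma^{y,j}$ by (b). Both invariants are preserved.

By (c), $\sigma(y)\lhd_t\gamma^{y,j}$. If $\beta^j\lhd_{t-1}\sigma(y)$, then $\gamma^{y,j}_{<t}=\beta^j_{<t}$, and so $\sigma(y)\lhd_t\beta^j$. Thus $\sigma$ serves every $\tau^j$.

*Serving implies faithfulness.* For fixed $(x,X)$, equation (1) defines a strategy. Suppose $\sigma$ serves it, and let $\beta$ be the scripted run. We show by induction on $t<m$ that $\sigma(y)\lhd_t\beta$ for all $y\in X$. The case $t=0$ is (a). If the claim holds at $t-1$, then (c) gives $\beta\lhd_t\sigma(y)$ for all $y\in X$. Hence $\beta\lhd_{t-1}\sigma(y)$, and soundness gives the claim at $t$. Now (c) with $t=m$ provides a tree whose root ends in state $\beta_m$. Cutting it at depth $m$ does not change that state.

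Since $\ln|A|\le cm|Q|\ln N$, Lemma A.2 completes the proof. ∎

#### Theorem 3.1

*Proof.* Let the GNN have $m\ge1$ layers. Given $N$, put

$$Q=[0..N]^d,\qquad M=(N+1)^{d+2},\qquad n=(M+1)^m.$$

Fix the size input to $n$ and round the GNN. This gives a local algorithm with $|S_t|\le N^c$, where $c$ does not depend on $N$. For all $N$ at least some $N_0$, Lemma A.3 applies and $2/n\le\eta$. We get scripts $\sigma^1,\dots,\sigma^s$, where $s=r^m$ does not depend on $N$.

For $(x,X)\in I_N$, let $o_j(x,X)$ be the result of the scripted run under $\sigma^j$, computed with the unrounded layers. If $\sigma^j$ is faithful, its tree has at most $n$ vertices. Pad it with isolated vertices to size exactly $n$. The original GNN is within $\varepsilon$ of $g(x,X)$ at the root. Applying the rounding estimate to this graph and to the scripted run gives

$$|o_j(x,X)-g(x,X)|\le\varepsilon+2/n\le\varepsilon+\eta .$$

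This holds for at least two thirds of the indices $j$, and hence for the median of the $o_j$.

The median is computed in one round. Let $\varphi(N,y)$ be the concatenation of all $\sigma^j_t(y)$. Let $P$ apply the pool of layer $t+1$ to the block $(j,t)$. Let $\rho$ start from the state $(n,x)$, apply the $m$ combination functions for each $j$, and take the median. For $N<N_0$, use the data of $N_0$. The maps $\varphi$ and $N\mapsto n$ have moderate extensions by Lemma A.1. The median is $1$-Lipschitz, so $\rho$ is moderate. ∎

#### Theorem 3.2

*Proof of 1.* From a tree with features in $[0..N]$, form a Boolean tree as follows. Give each vertex feature $0$, and attach $y$ new leaves with feature $1$ to each vertex whose feature was $y$. If the root had feature $0$ and neighbor features $X$, then $g\circ\mathrm{sum}$ equals $g(X)$ at the root.

Take $M$ as above and $n=(N+1)(M+1)^m$. The rounded GNN on the Boolean tree is a local algorithm on the original tree. Its state consists of $y$, the GNN state of the vertex, and the state that an attached leaf would have. There are $N^{O(1)}$ such triples, so Lemma A.3 applies. A root with feature $0$ has no attached leaves, so its GNN state is updated by the rounded layers from the second components of its neighbors' triples. Repeat the preceding proof with $x=0$, letting $\varphi$ list the second components of the scripts.

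*Proof of 2.* For large $N$, put $M=N^2$ and $n=N^3$. Round the GNN as before, with the readout as a further argument of each layer. A readout of time-$t$ states is $n$-Lipschitz and bounded by $nR_t\le R_t^2$, so the estimates hold with a larger $c_0$. Let $A_t=B_t$ be the set of readouts of between $1$ and $n$ states from $S_t$. It has $N^{O(1)}$ elements.

Call a graph *small* if its size is at most $N$. Run a small graph $H$ with the values $\sigma\in A$ substituted for the readouts. We say that $H$ *produces* $\beta$, where $\beta_t$ is the readout of its own time-$t$ states. Each $H$ defines a strategy. Call $(\sigma,\beta)$ sound if every small graph that produces $\beta$ under $\sigma$ can be extended, by new components, to a graph of size at most $n$ on which the rounded GNN has readouts $\sigma$.

Given $M$ strategies with outputs $\beta^j$, build $\sigma$ step by step, starting with arbitrary small graphs $H_1,\dots,H_M$. At time $t$, if some small graph produces $\beta^j_{\le t}$ under $\sigma_{<t}$, make it the new $H_j$. Otherwise keep $H_j$. A replacement does not alter what $H_j$ produced earlier, since the previous $H_j$ then produced $\beta^j_{<t}$. Let $\sigma_t$ be the readout of all time-$t$ states of $H_1,\dots,H_M$.

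The sum and maximum over a union are determined by those over its parts. By induction on time, the final disjoint union therefore has readouts $\sigma$. If a small graph produces $\beta^j$, then so does the final $H_j$, and exchanging the two preserves the readouts. So $\sigma$ serves all $M$ strategies.

Lemma A.2 gives a constant number of sequences $\sigma$. For each small graph, at least two thirds of the corresponding unrounded runs are within $\varepsilon+2/n$ of $f$. A sized GNN looks up these sequences by Lemma A.1, performs the runs in parallel, and takes the median. Small $N$ are handled as before. ∎

#### Theorem 3.3

*Proof.* Assume subsumption, and let $\mathfrak b\in\mathcal B$ act on $\mathbb R^p$. On features $(z,D)\in\mathbb N^p\times\mathbb N$, define

$$g((z_0,D_0),X)=D_0\cdot\mathfrak b\Big(\Big\{\frac{z-D^2\mathbf 1}{\max(D,1)}:(z,D)\in X\Big\}\Big).$$

A $\mathcal B$-GNN computes $g$ exactly. By Theorem 3.1, a sized one-round $\mathcal A$-GNN has error at most $1$ on $g$. Given an $n$-input $Y$, apply this network to a star with center $(0,n)$ and leaves $(ny+n^2\mathbf 1,n)$, $y\in Y$, padded to size $2n^2$. Dividing the output by $n$ gives the reduction.

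Conversely, assume the reductions exist. It suffices to approximate any given sized $\mathcal B$-GNN. On graphs of size $n$, we keep simulated states with entries in $\Gamma_R$, where $R=n^C$. Use each reduction with parameter $R$, and round its map $\varphi$ by Lemma A.1(b), so that it has error at most $2/R$.

The simulating network keeps $n$ in its state, and an initial layer computes the first messages. For each simulated layer, a vertex pools its neighbors' messages, decodes the results, applies the original combination function, rounds to $\Gamma_R$, and computes its next messages. Since $\mathcal A$ is discrete, distinct inputs to this update are $n^{-O(1)}$ apart. By Lemma A.1(a), the update is realized by a moderate map.

Each layer adds an error of $n^{O(1)}/R$ and multiplies earlier errors by $n^{O(1)}$, with exponents that depend only on the simulated GNN. Since $n\ge2$, a large $C$ makes the final error as small as desired. ∎

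### Proofs for Section 4

#### Theorem 4.1

*Proof.* The profile has the form $\sum_{x\in X}\varphi(x)$ with $\varphi$ continuous and piecewise affine. So $\rho\circ h$ is computed by a two-layer ReLU Sum-GNN.

For the other direction, fix an $m$-layer ReLU Sum-GNN with error $\varepsilon$ on $g$. Let $\Phi_t(y,Z)$ be the time-$t$ state of a vertex with feature $y$ that receives the sums $Z=(Z_1,\dots,Z_m)$. These maps are continuous and piecewise affine. Choose finitely many hyperplanes

$$cy+\ell(Z)+b=0,\qquad\ell\text{ linear},$$

such that every $\Phi_t$ is affine on the closure of each cell of their arrangement. Let $T$ be a positive integer exceeding all $|b/c|$ with $c\ne0$. Constants below depend only on the network, $\varepsilon$ and $T$.

*Step 1: if $h(X)=h(X')$, then $|g(X)-g(X')|\le2\varepsilon$.*

Let $K_{M,X}$ be the complete bipartite graph with $M$ *hubs* of feature $0$ on one side and the features $X$ on the other. Let $u_t$ be the time-$t$ state of the hubs. Every other vertex receives $Z_t=Mu_{t-1}$.

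Functions of $M$ that eventually equal a polynomial are closed under affine combinations, ReLU, and multiplication by $M$. So each coordinate of $u_t$ is such a function. Hence each $\ell(Z)=M\,\ell(u_0,\dots,u_{m-1})$ is eventually zero or tends to $\pm\infty$.

Let $L\ge T$ bound the elements of $X$ and $X'$. For large $M$, no hyperplane with $c\neq0$ meets the segment $[T,L]\times\{Z\}$. A hyperplane with $c=0$ contains the segment or misses it. So each $\Phi_t(\cdot,Z)$ is affine on $[T,L]$, and equality of profiles gives

$$\sum_{y\in X}\Phi_t(y,Z)=\sum_{y\in X'}\Phi_t(y,Z).$$

By induction on $t$, the hubs of $K_{M,X'}$ also have states $u_t$. Both $g(X)$ and $g(X')$ are therefore within $\varepsilon$ of $u_m$.

*Step 2: $|g(X)-g(X')|=O(1+\|h(X)-h(X')\|_1)$.*

We first show

$$|g(X+\{y\})-g(X+\{y'\})|=O(1+|y-y'|),\tag{2}$$

$$|g(X+\{2y\})-g(X+\{y,y\})|=O(1).\tag{3}$$

For (2), let two hubs share neighbors with features $X$. Give one a private leaf $y$ and the other a private leaf $y'$. The shared neighbors contribute equally to both hubs. As the combination functions are Lipschitz, the differences between the two hubs and between the two leaves stay $O(|y-y'|)$.

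For (3), let three hubs $u_1,u_2,u'$ share neighbors with features $X$. Join a vertex $w$ of feature $2y$ to $u_1$ and $u_2$. Join two leaves $w',w''$ of feature $y$ to $u'$. By symmetry, $u_1,u_2$ have equal states, and so do $w',w''$. A ReLU FNN $F$ is within a constant of its bias-free version, so $F(2z)=2F(z)+O(1)$. By induction on the layers, the states satisfy $u_1=u'+O(1)$ and $w=2w'+O(1)$.

Next, inserting an element $i\le T$ changes $g$ by $O(1)$. For the empty multiset there are only finitely many cases. Otherwise take an element $x$, and let $2y$ be the even number in $\{x+2T,x+2T+1\}$. Make the replacements

$$\{x\}\to\{2y\}\to\{y,y\}\to\{2y-T,T\}\to\{x,T\}\to\{x,i\}.$$

The second is covered by (3), the third by Step 1, and the others by (2).

Now insert $T$ into both $X$ and $X'$. Their profiles then lie in $\{z\in\mathbb N^{T+2}:z_T\ge1\}$, and every point of this set is a profile. Join the two profiles within this set by $\|h(X)-h(X')\|_1$ unit steps. Up to Step 1, each increasing step inserts an element $i\le T$ or increments an element that is at least $T$. So each step changes $g$ by $O(1)$.

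*Step 3: for each $S\subseteq[0..T]$ there is a ReLU FNN $R_S$ such that*

$$|R_S(a,y)-g(A+\{y\})|\le\varepsilon$$

*for all $y\in\mathbb N$ and all multisets $A$ with support exactly $S$. Here $a$ is the multiplicity vector of $A$.*

Fix $N\ge|S|$. A *type* is such a pair $(A,y)$ with $|A|,y\le N$. Consider a tree with the following local structure.

- A hub of type $(A,y)$ has feature $0$. It has one private leaf of feature $y$, and $a_i$ adjacent *value vertices* of feature $i$ for each $i\in S$.
- A value vertex is adjacent to exactly one hub of each type, and to nothing else.

The tree can be grown outward from any hub. Since $a_i\ge1$ for all $i\in S$, the parent of a new hub can always count as one of its value vertices. The tree may be infinite, but the output at a hub depends only on a finite ball. It is therefore within $\varepsilon$ of $g(A+\{y\})$.

By induction, the states of a hub and its leaf depend only on the type, and all value vertices receive the same sums $Z^N$. Put $\Phi=(\Phi_0,\dots,\Phi_{m-1})$. The output of a hub is

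$$\Psi\Big(y,\ \sum_{i\in S}a_i\Phi(i,Z^N)\Big),$$

where $\Psi$ is a fixed ReLU FNN that simulates the hub and its leaf. If $S=\emptyset$, we are done.

Otherwise put $k=\sum_ia_i\ge1$. Since $\Phi$ is Lipschitz, the differences $\Phi(i,Z^N)-\Phi(0,Z^N)$ are bounded. Pass to a subsequence of $N$ on which they converge. For each fixed $(a,y)$, every input of $\Psi$ then has the form

$$k\,c_N+R(a,y)+o(1),\tag{4}$$

where $c_N$ does not depend on $(a,y)$, and $R$ is a ReLU FNN that does not depend on $N$.

Affine combinations preserve this form. At a ReLU node, pass to a further subsequence on which $c_N$ converges in $[-\infty,\infty]$. If the limit $c$ is finite, the node outputs $\mathrm{ReLU}(kc+R)+o(1)$. If it is $+\infty$, the node eventually returns its input. If it is $-\infty$, the node eventually returns $0$. Each case again has the form (4), and the subsequence does not depend on $(a,y)$.

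The output of $\Psi$ thus has the form (4), and it is within $\varepsilon$ of $g(A+\{y\})$ for large $N$. So its $c_N$ is bounded. Take a limit point $c$ and put $R_S=kc+R$.

*Step 4: joining the pieces.*

Let $\Lambda$ be the set of all profiles. For $j\in[0..T]$ and $S\subseteq[0..j]$, write $a=(z_0,\dots,z_T)-e_j$. Define a box of points $z\in\mathbb R^{T+2}$ by the conditions

- $a_i\ge1$ for $i\in S$, and $a_i=0$ for $i\notin S$;
- $z_\infty=0$ if $j<T$, and $z_\infty\ge0$ if $j=T$.

Together with the box $\{0\}$, the integer points of these boxes partition $\Lambda$. An integer point $z$ of the box $D$ given by $(j,S)$ is the profile of $A+\{j+z_\infty\}$. Put $f_D(z)=R_S(a,j+z_\infty)$, and put $f_{\{0\}}=g(\emptyset)$.

Let $f:\Lambda\to\mathbb R$ agree with $f_D$ on each box $D$. Steps 1 and 3 give $|f(h(X))-g(X)|\le3\varepsilon$. Distinct points of $\Lambda$ are at distance at least $1$, so by Step 2, $f$ is $C$-Lipschitz for the $\ell_1$ norm, for some $C$. Enlarge $C$ so that every $f_D$ is $C$-Lipschitz on $\mathbb R^{T+2}$, and define

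$$\rho(z)=\min_D\big(f_D(z)+2C\,\mathrm{dist}_1(z,D)\big).$$

This is a ReLU FNN. Let $z\in\Lambda$. Its own box contributes $f(z)$. In any other box $D$, the nearest point $z'$ is integral, and

$$f_D(z)\ge f(z')-C\|z-z'\|_1\ge f(z)-2C\|z-z'\|_1 .$$

Hence $\rho=f$ on $\Lambda$. ∎

#### Corollary 4.2

*Proof.* By Theorem 4.1, $g-\rho\circ h$ is bounded for some $T$ and some ReLU FNN $\rho$. Let $e_\infty$ be the last unit vector and let $\lambda=\lim_{t\to\infty}\rho(te_\infty)/t$. For fixed $X$, we have $h(cX)=c\big(\sum_{x\in X}x\big)e_\infty+O(1)$ as $c\to\infty$. Since $\rho$ is Lipschitz, $g(X)=g(cX)/c$ tends to $\lambda\sum_{x\in X}x$. ∎

#### Theorem 4.3

*Proof.* Linear interpolation extends any $\psi:\mathbb N\to[0,1]$ to a moderate function, which proves sufficiency.

For necessity, use Theorem 3.1 and Lemma A.1(b) to get a one-round network of error at most $\varepsilon$ whose messages at size $N$ are multiples of $N^{-c}$. Scale and shift the messages to nonnegative integers, add a coordinate that counts the elements, and concatenate the coordinates as digits in a polynomially large base. This gives an integer $C\ge2$ and maps $\psi_N:[0..N]\to\mathbb N$ with the following property. For $(0,X)\in I_N$, the sum $\sum_{x\in X}\psi_N(x)$ is less than $N^C$, and it determines the network's output $o_N(X)$. This output is polynomially bounded and within $\varepsilon$ of $g(X)$.

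Put $\psi_N(x)=0$ for $x>N$. Let $N_j=2^{2^j}$ and $B_j=N_j^C$, so that $B_{j+1}=B_j^2$. Define

$$\psi(x)=\sum_{j\ge0}\psi_{N_j}(x)\,B_j^{-4}\in[0,1].$$

For $(0,X)\in I_{N_j}$, the number $B_j^4\sum_{x\in X}\psi(x)$ has three parts. The levels below $j$ contribute an integer multiple of $B_j^2$. Level $j$ contributes the integer $\sum_{x\in X}\psi_{N_j}(x)<B_j$. The higher levels contribute at most $2N_jB_j^4B_{j+1}^{-3}\le\frac12$. So if two such multisets have $\psi$-sums closer than $B_j^{-4}/2$, they have the same $\psi_{N_j}$-sum and the same output $o_{N_j}$.

For $n\ge2$, consider the multisets with $2+\sum_{x\in X}(x+1)=n$. Let $j$ be least with $N_j\ge n$, so that $N_j\le n^2$. On these multisets, $o_{N_j}(X)$ is a function of $\sum_{x\in X}\psi(x)$ whose bound and Lipschitz constant are $n^{O(1)}$. Lemma A.1(a) gives $\rho$. ∎

### Proofs for Section 5

#### Theorem 5.1

*Proof.* (1)⇒(2). Suppose the condition holds for $k\ge k_0\ge1$. Pool the values $\mathrm{ord}_{q_i}(X)$ and $\mathrm{ord}_{q_i}(-X)$, and the power sums of exponents $0,\dots,k_0$. If $|X|\ge k_0$, then $\mathrm{ord}_r(X)$ is, up to sign, one of the pooled order statistics, and $|X|$ determines which. Otherwise the power sums determine $X$ by Newton's identities. So $\mathrm{ord}_r(X)$ is a function of the pooled integer vector, and it is bounded by the coordinate $\sum_{x\in X}x$. Set this function to $0$ on all other integer vectors and interpolate multilinearly. The result is moderate.

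(2) implies (3) directly, and implies (4) after adding one Sum layer.

Now assume (3) or (4). By Theorems 3.1 and 3.2, a sized one-round network has some finite error $\varepsilon$ on $\mathrm{ord}_r$. By Lemma A.1(b), we may assume that its messages $\varphi(N,y)\in\mathbb R^D$ have entries that are multiples of $N^{-c}$. Its pool uses finitely many rank functions $q_1,\dots,q_p$. Its other aggregations are determined by finitely many power sums of the $D$ coordinates. Call this vector of power sums the *signature*. Signatures are additive, and for some constant $C$ at most $N^C$ of them occur on $I_N$.

Suppose (1) fails. Fix integers $E>2\varepsilon$ and $\ell>C\,2^D$. Choose $k\ge(2p+2)\ell$ such that

$$r(k)\notin W:=\{q_i(k),\,k+1-q_i(k):i\in[p]\}.$$

Some interval $I\subseteq[k]$ of $\ell$ consecutive ranks avoids $W\cup\{r(k)\}$. We assume that $I$ lies below $r(k)$. The other case is symmetric, by reversing the order of both ranks and values.

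Let $N>k$ be large. Every real sequence of length $L$ has a monotone subsequence of length at least $\sqrt L$ [Erdős and Szekeres, 1935]. Apply this $D$ times to the multiples of $E$ in $[0..N]$. We get a set $Y$ with $|Y|\ge(N/E)^{2^{-D}}$ on which every coordinate of $\varphi(N,\cdot)$ is monotone. For a $k$-element multiset over $Y$, the output of the network therefore depends only on its signature and on its elements at the ranks in $W$.

Take $\ell$ consecutive blocks of $\lfloor|Y|/\ell\rfloor$ elements of $Y$. For large $N$, there are more than $N^C$ ways to choose one element from each block. So two distinct choices $(y_i)$ and $(y'_i)$ have the same signature. Let $j$ be the last index at which they differ. By additivity, $\{y_1,\dots,y_j\}$ and $\{y'_1,\dots,y'_j\}$ have the same signature.

Define a sorted list $X$ of length $k$ by placing

- $\min Y$ at all ranks below $I$;
- $y_1,\dots,y_{j-1}$ at the first $j-1$ ranks of $I$;
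- the least element of block $j$ at all remaining ranks below $r(k)$;
- $y_j$ at rank $r(k)$;
- $\max Y$ at all higher ranks.

Define $X'$ in the same way from $(y'_i)$. The two lists have the same signature and agree at all ranks in $W$, so the network gives them the same output. But

$$|\mathrm{ord}_r(X)-\mathrm{ord}_r(X')|=|y_j-y'_j|\ge E>2\varepsilon,$$

a contradiction. ∎

#### Corollary 5.2

*Proof.* A ReLU GNN with Sum and $\mathrm{ord}_r$ computes $\mathrm{ord}_r\circ\mathrm{sum}$ exactly. So for each non-subsumption it suffices to refute condition (1) of Theorem 5.1.

For large $k$, neither $k-1$ nor the median rank $\lceil k/2\rceil$ lies in $\{1,k\}$. This proves the first statement. If $j\in J'\setminus J$ and $j_1,\dots,j_p\in J$, then for large $k$ the rank $k+1-j$ differs from every $j_i$ and every $k+1-j_i$. So subsumption fails unless $J'\subseteq J$, in which case it is immediate. ∎
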